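\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cH}{\mathcal H}

\title{Deciding Reachability for Almost All\\ 3-Dimensional Multi-Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point-to-point reachability for multi-linear (piecewise constant derivative) systems is decidable in the plane and undecidable in dimension three. We prove that in dimension three it is nevertheless decidable for Lebesgue-almost every system, given arbitrarily precise approximations of its coefficients, and for all pairs of points in the field they generate. Here the regions are the cells of an arrangement of planes, each cell has its own derivative, and a trajectory stops at an edge or at a facet it cannot cross. The same algorithm handles many rational systems: for every rational arrangement in general position, it covers a dense set of rational choices of the derivatives, and a positive proportion of them in every open box. Trajectories need not be cyclic or bounded. For reachability within a given box, the rational result holds in every dimension.
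\end{abstract}

\section{Introduction}

A hybrid system couples discrete switching with continuous motion, and many questions about its correctness come down to reachability. Multi-linear systems, also known as piecewise constant derivative systems, are among the simplest models of this kind. Space is cut into finitely many polyhedra, and the state moves with a fixed velocity in each of them. Maler and Pnueli \cite{MP} proved that point-to-point reachability is decidable for planar systems. Asarin, Maler and Pnueli \cite{AMP} proved that it is undecidable in dimension three.

The planar algorithm rests on the Jordan curve theorem, which forces the sequence of edges crossed by a trajectory to become periodic. Later positive results mostly stay in dimension two \cite{ASY,OT}, or assume the regularity that the plane provides for free. Tveretina and Funke \cite{TF} take the second route in dimension three. They consider systems whose trajectories end in cycles or in cycles of cycles, and they require the successive returns of a cycle to a boundary to be collinear (the \emph{$\lambda$-property}). They express the hope that sufficiently many systems have this property. Behind that hope is a basic question: is a typical 3-dimensional system decidable or undecidable?

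Results on robustness do not settle this. They give decidability when reachability is unaffected by infinitesimal noise \cite{Fr,AB,Bl}, but do not show that most systems are of this kind. For smooth systems, non-computability can persist under perturbation \cite{GZ}, while Cotler and Rezchikov \cite{CR} conjecture that a generic smooth map is not robustly Turing universal in their sense.

\emph{Contribution.} We show that typical 3-dimensional systems are decidable. In our systems each cell of a hyperplane arrangement has its own vector, and a trajectory stops when it meets two hyperplanes at once or a facet it cannot cross. Planes in $\R^3$ are in \emph{general position} if any three of their normals are independent.
\begin{enumerate}
\item For any rational planes in general position and almost every choice of the vectors, reachability is decidable between all points whose coordinates are rational expressions in the coefficients. The algorithm needs only approximations of the coefficients. The same holds for almost every choice of planes and vectors together (Theorem~\ref{thm:ae}).
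\item For any rational planes in general position, the rational systems with decidable reachability are dense. In every open box of parameters they form a positive proportion (Theorems~\ref{thm:main} and~\ref{thm:dense}).
\item In every dimension, if no two hyperplanes are parallel, the same density statements hold for reachability within a given box, which is then decided in polynomial space (Theorems~\ref{thm:box} and~\ref{thm:dense}).
\end{enumerate}
To our knowledge, no dense decidable class was known in dimension three.

The starting point is arithmetic. Running a trajectory forward divides by one set of numbers, and running it backward divides by another. If the two sets have no common prime, the crossing points between two given points have bounded denominators. The main work is to show that, in our two classes of systems, an infinite trajectory with bounded denominators is periodic or ends in a $\lambda$-cycle. So the $\lambda$-property need not be assumed. It typically fails (Corollary~\ref{cor:lambda}), but it is forced on the only trajectories that the algorithm cannot otherwise dismiss.

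Kannan and Lipton \cite{KL} used divisibility to bound the orbits of a single linear map. The closest earlier work is that of Bournez, Kurganskyy and Potapov \cite{BKP}, who used $p$-adic valuations to decide classes of one-dimensional piecewise affine maps. Our Lemma~\ref{lem:den} is a two-sided form of that idea, and Lemma~\ref{lem:planar} adapts the Jordan curve argument of \cite{MP}.

\section{Multi-Linear Systems}

\begin{definition}[Multi-linear system]
Let $H_i=\{x\in\R^d: a_i\cdot x=b_i\}$, $1\le i\le n$, be hyperplanes, no two of them parallel. The \emph{cells} are the components of the complement of their union. The \emph{facets} are the components of the set of points that lie on exactly one $H_i$. A \emph{multi-linear system} $\cH$ assigns a vector $c_P$ to each cell $P$. The numbers $a_i\cdot c_P$ are its \emph{fluxes}, and we require them to be nonzero. The system is \emph{in general position} if $d=3$, $n\ge3$ and any three of the $a_i$ are linearly independent.
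\end{definition}

Cells and facets are convex, and a cell has at most one facet in each hyperplane. A facet $F\subset H_i$ of $P$ is an \emph{exit} of $P$ if $c_P$ points out of $P$ at $F$, and an \emph{entry} otherwise. Accordingly $a_i\cdot c_P$ is an \emph{exit flux} or an \emph{entry flux}. A facet is \emph{crossable} if it is an exit of one of its two cells and an entry of the other. A point on at least two hyperplanes is said to lie on an \emph{edge}.

\begin{definition}[Trajectory and signature]
A trajectory moves along $c_P$ in the cell $P$, passes through crossable facets, and stops at any other point of a hyperplane. Its \emph{crossing points} $x_0,x_1,\dots$ are its successive points on crossable facets. Its \emph{signature} is the sequence $F_0F_1\dots$ of these facets. A trajectory is not continued beyond infinitely many crossings.
\end{definition}

A \emph{passage} is a pair $FF'$ of crossable facets that are an entry and an exit of the same cell $P$. If $F'\subset H_j$, it defines the affine bijection
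\begin{equation}\label{eq:step}
z\longmapsto z+\frac{b_j-a_j\cdot z}{a_j\cdot c_P}\,c_P
\end{equation}
from the whole hyperplane of $F$ to $H_j$. The denominator is an exit flux. The inverse map has the same form, and its denominator is an entry flux.

A \emph{walk} is a sequence $w=F_0\dots F_p$ in which consecutive facets form passages. It is \emph{closed} if $p>0$ and $F_p=F_0$, and \emph{simple} if moreover $F_0,\dots,F_{p-1}$ are distinct. A \emph{factor} of a sequence is a block of consecutive terms. We write $T_w$ for the composition of the maps \eqref{eq:step} along $w$, and $M_w$ for its linear part. For a closed walk in dimension three,
\begin{equation}\label{eq:det}
\det M_w=\frac{\text{product of the entry fluxes along }w}{\text{product of the exit fluxes along }w}.
\end{equation}
Indeed, if $z,z'\perp a_i$, then $z\times z'=A\,a_i$ for a scalar $A$, and projection along $c$ preserves $\det(z,z',c)=A\,(a_i\cdot c)$.

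We need one special case of the $\lambda$-cycles of \cite{TF}.

\begin{definition}[Escaping $\lambda$-cycle]
The crossing points $x_s,\dots,x_{s+2p}$ form an \emph{escaping $\lambda$-cycle} if the following hold.
\begin{enumerate}
\item $F_{j+p}=F_j$ for $s\le j\le s+p$.
\item $x_{s+2p}-x_{s+p}=\lambda(x_{s+p}-x_s)\ne0$ with $\lambda\ge1$.
\item For $s\le j<s+p$, the half-line from $x_j$ through $x_{j+p}$ lies in $F_j$.
\end{enumerate}
\end{definition}

In this situation, each passage map of the cycle sends one of the $p$ half-lines into the next. Hence all later crossing points lie on these half-lines.

A \emph{cone system} is a system in general position whose planes pass through the origin. Let $\cH$ be in general position. A nonzero vector is orthogonal to at most two normals, and these are independent. Therefore the unbounded cells and facets of $\cH$ have the same sign patterns as the cells and facets of the arrangement $a_i\cdot x=0$. Keeping their vectors gives a cone system $\cH^\infty$.

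\begin{definition}[Short connection]
Let $N$ be the number of facets of $\cH^\infty$. A \emph{short connection} of $\cH$ is a polygonal path $v_0,\dots,v_p$ in $\cH^\infty$, with $1\le p\le N+1$, that has the following properties. Its ends are nonzero points on edges, its other vertices lie on crossable facets, and each step runs through a cell by a positive multiple of the vector of that cell.
\end{definition}

For a rational system, short connections can be detected by following finitely many paths for $N+1$ steps.

\section{Trajectories with Bounded Denominators}

\subsection{The Reachability Problem}

\begin{definition}[Reachability problem]
Let $K$ be the field generated by the coefficients $a_i,b_i,c_P$ of $\cH$. Given $x,y\in K^d$, does $y$ lie on the trajectory from $x$?
\end{definition}

For a rational system, $K=\Q$ and this is the usual problem.

\begin{definition}[Coprime system]
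Let $R$ be a unique factorization domain that contains the coefficients and has fraction field $K$. The system is \emph{coprime over $R$} if no exit flux is a unit and no prime of $R$ divides both an exit flux and an entry flux.
\end{definition}

We call a rational system \emph{coprime} if it becomes coprime over $\Z$ after a rational linear change of coordinates, a rescaling of the equations, and a positive rescaling of the vectors. These operations preserve reachability, and we assume that they have been carried out.

\begin{definition}[Generic system]
Let $k$ be the field generated by the coefficients of the planes. A system in general position is \emph{generic} if the entries of all the vectors $c_P$ are algebraically independent over $k$.
\end{definition}

For a generic system we take $R=k[c]$, the polynomial ring in these entries. The fluxes are pairwise non-proportional linear forms, so the system is coprime over $R$.

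\begin{lemma}\label{lem:den}
Let $\cH$ be coprime over $R$, let $x_0,\dots,x_m$ be consecutive crossing points, and let $0\ne D\in R$. If $Dx_0$ and $Dx_m$ lie in $R^d$, then so does $Dx_j$ for $0\le j\le m$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:step} forward from $x_0$ shows that the denominators of $Dx_j$ divide a product of exit fluxes. Applying the inverse maps from $x_m$ shows that they divide a product of entry fluxes. These two products are coprime.
\end{proof}

\subsection{Trajectories Near Infinity}

A cone system projects to a flow on the sphere. Far from the origin, $\cH$ agrees with $\cH^\infty$ only approximately. We therefore need a version of the planar argument that uses only short pieces of trajectories.

\begin{lemma}\label{lem:planar}
Let $\omega$ be an infinite sequence of facets of a cone system with $N$ facets. Suppose that every factor of $\omega$ with at most $N+2$ letters is the signature of a piece of a trajectory. Then $\omega$ ultimately repeats a simple closed walk.
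\end{lemma}

\begin{proof}
Project radially to the unit sphere. Facets become arcs, and the segments of trajectories across a cell become disjoint chords. The chords of a given passage form a connected family. The direction of crossing defines left and right on each arc, and trajectories that follow the same walk keep their left--right order.

Any $N+1$ consecutive letters of $\omega$ contain a simple closed walk. Fix one, $F_0\dots F_m$, that occurs infinitely often, and read its indices modulo $m$. Call its $m$ passages \emph{inner} and all others \emph{outer}. If $\omega$ has only finitely many outer passages, we are done. Suppose it has infinitely many.

Between two consecutive outer passages lies a \emph{stay}, which consists of $r\ge0$ inner passages. Call the stay \emph{long} if $r\ge m$. There are infinitely many long stays. An outer passage into $F_j$ arrives either to the left or to the right of the inner passage into $F_j$. In the same way, an outer passage out of $F_j$ departs to the left or to the right.

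We claim that no long stay departs to the side from which a long stay arrives. Suppose one arrives by $EF_i$ from the right and one departs by $F_jG$ to the right. Let $u=F_i\dots F_j$ follow the cycle and have at most $m$ letters. Then $EuF_{j+1}$ and $F_{i-1}uG$ are factors of $\omega$, so they are realized by trajectories. The first trajectory is to the right of the second on $F_i$ and to its left on $F_j$, which is impossible. The case of the left side is the same. By symmetry, we may now assume that every long stay arrives from the right and departs to the left.

Renumber the cycle so that some long stay begins at $F_0$, after the passage $EF_0$. Realize $EF_0\dots F_m$ by a trajectory, which meets $F_0$ first at $q$ and then at $q'$. Since $EF_0$ arrives from the right, $q'$ is to the left of $q$. The trajectory from $q$ to $q'$, followed by the part of $F_0$ from $q'$ to $q$, is an oriented Jordan curve $J$. Trajectories can enter $J$ only through this part of $F_0$, and they come from the right side of $J$. Hence a trajectory on the left side of $J$ remains there.

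The open chords of an outer passage miss $J$, so each outer passage lies on one side of $J$. For passages into or out of some $F_j$, this side agrees with the one defined above. A long stay therefore leads from the right side to the left side. Any other stay, together with its two outer passages, has at most $m+2$ letters. It is thus realized by a trajectory and cannot lead from left to right. So there is at most one long stay, a contradiction.
\end{proof}

\begin{lemma}\label{lem:infinity}
Let $\cH$ be in general position and have no short connection. If the crossing points of a trajectory satisfy $|x_j|\to\infty$, then its signature is ultimately periodic.
\end{lemma}

\begin{proof}
Let $F_0\dots F_p$, with $p\le N+1$, be a factor that occurs infinitely often. By Lemma~\ref{lem:planar}, applied to a tail of the signature, it suffices to realize this factor in $\cH^\infty$.

Divide the crossing points of each occurrence by the norm of the first one, and pass to a convergent subsequence. We obtain a vector $v\ne0$ such that each $v_j=M_{F_0\dots F_j}v$ lies in the closure of the facet of $\cH^\infty$ that corresponds to $F_j$. These conditions are finitely many inequalities on $v$, each given by a nonzero linear form on its plane. If $v_j$ lies on an edge, exactly one inequality with index $j$ is tight. Otherwise none is.

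Let $j<j'$ be consecutive indices that have a tight inequality. Since $v_j,\dots,v_{j'}$ is not a short connection, we must have $j'=j+1$ and $v_{j'}=v_j$. This point lies on the planes of both facets. Both tight inequalities then say that the duration of the passage $F_jF_{j+1}$ is nonnegative, so they are equivalent. Hence all tight inequalities are equivalent, and a small change of $v$ makes every inequality strict. The resulting points are the crossing points of a trajectory of $\cH^\infty$.
\end{proof}

\subsection{Rational Systems}

\begin{theorem}\label{thm:int}
Let $\cH$ be in general position, coprime over $\Z$, and without short connections. Suppose a trajectory has infinitely many crossings, all in $D^{-1}\Z^3$. Then either a crossing point repeats, or there is a $p$ such that $x_s,\dots,x_{s+2p}$ is an escaping $\lambda$-cycle for arbitrarily large $s$. In the second case the half-lines of these cycles eventually avoid any given finite set.
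\end{theorem}

\begin{proof}
Suppose no crossing point repeats. As $D^{-1}\Z^3$ is discrete, $|x_j|\to\infty$. By Lemma~\ref{lem:infinity}, from some index $s$ on the signature repeats a closed walk $w$ with $p$ passages. Put $\delta=x_{s+p}-x_s\ne0$. The vectors
\[
M_w^r\delta=x_{s+(r+1)p}-x_{s+rp},\qquad r\ge0,
\]
generate a discrete group that $M_w$ maps into itself. If this group had rank two, $\det M_w$ would be an integer. By \eqref{eq:det} and coprimality, it is not. So the rank is one, and $M_w\delta=\lambda\delta$ for an integer $\lambda$.

We have $\lambda\ne0$ because $M_w$ is invertible, and $\lambda\ne-1$ because no point repeats. If $\lambda\le-2$, the convex facet $F_s$ contains a whole line. That line is parallel to all the planes, contrary to general position. Hence $\lambda\ge1$. For each $j\ge s$, the points $x_{j+rp}$ then run to infinity along a half-line, which lies in $F_j$ by convexity. Replacing $s$ by $s+rp$ gives both assertions.
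\end{proof}

\subsection{Generic Systems}

The ring $k[c]$ is not discrete in $\R$, so a different argument is needed. It rests on the fact that return maps have no constant eigenvalues.

Let $w$ be a closed walk and $P$ a cell that it visits. Define $\beta_P\in\Z^n$ by letting $\beta_P(i)$ be the number of times $w$ leaves $P$ through $H_i$, minus the number of times it enters $P$ through $H_i$.

\begin{lemma}\label{lem:rank}
Let $\cH$ be in general position. Suppose that the closed walk $w$ meets at least four planes, or that it meets three planes and is a repetition of a simple closed walk. Then two of the vectors $\beta_P$ are linearly independent.
\end{lemma}

\begin{proof}
The facet of $P$ in $H_i$ cannot be both an entry and an exit. So the support of $\beta_P$ is exactly the set of planes through which $w$ enters or leaves $P$. Suppose all the $\beta_P$ are proportional. They then have the same support, which is the set $I$ of planes met by $w$.

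Together with any cell, $w$ therefore visits its neighbor across each plane of $I$. Hence all $2^{|I|}$ sign patterns on $I$ occur. Four planes cut $\R^3$ into at most $15$ parts, so $|I|\le3$. If $|I|=3$, the simple closed walk uses exactly three facets of each visited cell, once each. This is impossible, because it enters a cell as often as it leaves it.
\end{proof}

\begin{lemma}\label{lem:eigen}
Let $\cH$ be generic, and let $w$ be a closed walk for which two vectors $\beta_P,\beta_Q$ are independent. Then $M_w$ has no eigenvalue that is algebraic over $k$, and $M_w$ is not scalar.
\end{lemma}

\begin{proof}
For $e\in\R^3$ with all $a_i\cdot e\ne0$, put
\[
\alpha_i=\frac{a_i}{a_i\cdot e},\qquad \ell_S=\sum_i\beta_S(i)\,\alpha_i\quad\text{for each visited cell }S.
\]
Since $\sum_i\beta_S(i)=0$, each $\ell_S$ is a linear form on the plane $V=\R^3/\R e$. We have
\[
\ell_P\times\ell_Q=\sum_{i<j}\bigl(\beta_P(i)\beta_Q(j)-\beta_P(j)\beta_Q(i)\bigr)\frac{a_i\times a_j}{(a_i\cdot e)(a_j\cdot e)}.
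\]
Choose $i<j$ with a nonzero coefficient, multiply by $(a_i\cdot e)(a_j\cdot e)$, and let $e$ tend to $a_i\times a_j$. By general position, only the term $(i,j)$ survives. So we can fix an $e$ for which $\ell_P,\ell_Q$ is a basis of $V^*$.

The entries of $M_w$ are rational functions over $k$ of the vectors $c_S$. Evaluate them at $c_S=e+\tau u_S$ with $\tau$ small, and identify every plane $a_i^\perp$ with $V$. By \eqref{eq:step}, a passage through $S$ from $H_i$ to $H_j$ has linear part
\[
z\longmapsto z-\tau\,\bigl((\alpha_j-\alpha_i)\cdot z\bigr)\,u_S+O(\tau^2).
\]
Consequently
\[
M_w=\mathrm{Id}-\tau A+O(\tau^2),\qquad Az=\sum_S(\ell_S\cdot z)\,u_S.
\]
By the choice of $u_P$ and $u_Q$, we can make $A$ any endomorphism of $V$. Take it invertible and not scalar.

Suppose the generic matrix $M_w$ has an eigenvalue $\mu$ that is algebraic over $k$. The entries of the vectors remain algebraically independent over $k(\mu)$, so $\det(M_w-\mu\,\mathrm{Id})=0$ holds identically. Setting $\tau=0$ gives $\mu=1$. But $\det(M_w-\mathrm{Id})=\tau^2\det A+O(\tau^3)$ is not identically zero. In the same way, if the generic $M_w$ were scalar, then $A$ would be scalar.
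\end{proof}

\begin{corollary}\label{cor:lambda}
Let $w$ be a closed walk of a generic system that meets at least four planes. The points $z$ for which $z$, $T_wz$, $T_w^2z$ are collinear lie on at most two lines.
\end{corollary}

\begin{proof}
Collinearity means that $T_wz-z$ is zero or an eigenvector of $M_w$. By Lemmas~\ref{lem:rank} and~\ref{lem:eigen}, the affine map $z\mapsto T_wz-z$ is bijective, and $M_w$ has at most two eigendirections.
\end{proof}

\begin{theorem}\label{thm:gen}
Let $\cH$ be generic and $0\ne D\in R=k[c]$. If a trajectory has infinitely many crossings, all in $D^{-1}R^3$, then a crossing point repeats.
\end{theorem}

\begin{proof}
Define the degree of an element of $K=k(c)$ as the total degree of its numerator minus that of its denominator. The degree of a vector is the largest degree of its entries. In \eqref{eq:step}, the vector $c_P/(a_j\cdot c_P)$ has degree zero. Hence all crossing points lie in
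\[
L=\{z\in D^{-1}R^3:\ \deg z\le\max(0,\deg x_0)\},
\]
which is a finite-dimensional vector space over $k$.

For a walk $u$, let $L_u$ consist of the points of $L$ that lie on the plane of the first facet of $u$ and whose successive images along $u$ all lie in $L$. If $u$ occurs in the signature at position $s$, then $L_u$ is an affine $k$-subspace of $L$ that contains $x_s$.

By Birkhoff's recurrence theorem (see \cite{Fu}), there is an infinite word $\omega$ such that every factor of $\omega$ occurs in the signature and occurs infinitely often in $\omega$. Suppose $\omega$ meets exactly three planes. Its cells then have the same signs with respect to all other planes, so they correspond to distinct octants at the common point of the three. Every factor of $\omega$ is thus realized in a cone system centered at that point. By Lemma~\ref{lem:planar}, in this case we may replace $\omega$ by a tail that repeats a simple closed walk.

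Choose a factor $u$ of $\omega$ for which $\dim L_u$ is least. Choose a longer factor $u'$ that begins and ends with $u$. Let $w$ be the closed walk from the start of $u'$ to the start of its final copy of $u$, and take $u'$ so long that $w$ contains every facet of $\omega$. We have $L_{u'}\subseteq L_u$, so $L_{u'}=L_u$ by minimality. Also $T_w(L_{u'})\subseteq L_u$. Therefore
\[
T_w(L_u)\subseteq L_u.
\]
Let $u'$ occur in the signature at position $s$, and let $w$ have $p$ passages. Then $x_s$ and $x_{s+p}$ lie in $L_u$.

Consecutive facets lie in different planes, so $w$ meets at least two. Suppose it meets only $H_i$ and $H_j$, and starts on $H_i$. By \eqref{eq:step}, $T_w$ multiplies the function $a_j\cdot z-b_j$ by the quotient $\rho$ in \eqref{eq:det}. By coprimality, $\rho$ is nonconstant, and hence transcendental over $k$. Moreover $a_j\cdot x_s\ne b_j$. So the values of this function at the points $T_w^rx_s\in L$, $r\ge0$, are linearly independent over $k$. This contradicts the finite dimension of $L$.

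Thus $w$ meets at least three planes, and Lemmas~\ref{lem:rank} and~\ref{lem:eigen} apply. The direction space of $L_u$ is finite-dimensional over $k$ and invariant under $M_w$. If it were nonzero, then $q(M_w)$ would be singular for some nonzero $q\in k[X]$. Then $M_w$ would have an eigenvalue algebraic over $k$, which is excluded. Hence $L_u$ is a single point, and $x_s=x_{s+p}$.
\end{proof}

\section{Algorithm for Point-to-Point Reachability}

Let $\cH$ be coprime over $R$, and let $x,y\in K^d$. Let $Y$ be the finite set of points obtained by projecting $y$ along some $c_P$ onto some $H_i$. If $y$ lies on the segment of the trajectory that starts at a crossing point $x_m$, then $x_m\in Y$.

\medskip\noindent\textbf{Algorithm 1.} Follow the trajectory from $x$, one segment at a time, in exact arithmetic. At the first crossing point $x_0$, choose a common denominator $D\in R$ for $x_0$ and the points of $Y$. For each segment, apply the following rules in order.
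\begin{enumerate}
\item If the segment contains $y$, return \textsc{true}.
\item If the segment is unbounded, or the trajectory stops at its end, return \textsc{false}. Otherwise let $x_j$ be the crossing point at its end.
\item If $Dx_j\notin R^d$, return \textsc{false}.
\item If $x_j$ equals an earlier crossing point, return \textsc{false}.
\item If the latest crossing points form an escaping $\lambda$-cycle whose half-lines miss $Y$, return \textsc{false}.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\cH$ be a 3-dimensional system in general position. Suppose that
\begin{enumerate}
\item[(a)] $\cH$ is generic, or
\item[(b)] $\cH$ is rational, coprime, and has no short connection.
\end{enumerate}
Then Algorithm 1 terminates for all $x,y\in K^3$, and it returns \textsc{true} exactly when $y$ is reachable from $x$. In particular, reachability is decidable in case (b).
\end{theorem}

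\begin{proof}
Rules 1, 2 and 4 are clearly correct. Suppose that $y$ has not been met up to $x_j$ but is met later. Then $x_m\in Y$ for some $m\ge j$. By Lemma~\ref{lem:den}, Rule 3 does not apply at $x_j$. Rule 5 does not apply either, since $x_m$ would lie on one of the half-lines. So every answer is correct.

If the algorithm ran forever, the trajectory would have infinitely many crossing points, all distinct and all in $D^{-1}R^3$. In case (a) this contradicts Theorem~\ref{thm:gen}. In case (b), Theorem~\ref{thm:int} shows that Rule 5 eventually applies.
\end{proof}

For reachability within a box, no topology is needed.

\begin{theorem}\label{thm:box}
The following problem is in {\rm PSPACE}. The input is a system of any dimension that is coprime over $\Z$, with its cells listed, a bounded rational box $B$, and rational points $x,y\in B$. The question is whether the trajectory from $x$ reaches $y$ without leaving $B$.
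\end{theorem}

\begin{proof}
Apply Rules 1--3, and stop when the trajectory leaves $B$. The number $D$ has polynomial size. Hence the points of $D^{-1}\Z^d\cap B$ have polynomial size, and there are at most exponentially many of them. A step counter can therefore replace Rule 4.
\end{proof}

\section{How Many Systems Are Covered}

\begin{theorem}\label{thm:ae}
Fix rational planes in general position in $\R^3$. For all choices of the vectors outside a countable union of algebraic hypersurfaces, and so for almost all choices, reachability between points of $K^3$ is decidable given arbitrarily precise approximations of the coefficients. These choices include a dense set with computable coefficients, for which the problem is decidable outright. The first assertion also holds for almost all choices of planes and vectors together.
\end{theorem}

\begin{proof}
Outside the zero sets of the nonzero rational polynomials, the entries of the vectors are algebraically independent, and Theorem~\ref{thm:main}(a) applies. The field $K$ is then a field of rational functions over $\Q$. Arithmetic, equality and membership in $R$ are decided symbolically. The sign of a nonzero element is found by approximating the coefficients well enough.

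For the dense set, start with nonzero rational entries and multiply them by the numbers $\exp(\sqrt{p}/r)$, using a different prime $p$ for each entry and a large integer $r$. These numbers are computable, and they are algebraically independent by the Lindemann--Weierstrass theorem.

When the planes vary too, prescribe a vector for each of the $2^n$ sign patterns. For almost all choices, all the coefficients are algebraically independent over $\Q$. The planes are then in general position, and the same argument applies.
\end{proof}

We turn to rational systems.

\begin{lemma}\label{lem:conn}
For fixed planes in general position, there is a nonzero polynomial $\Phi$ in the entries of the vectors that vanishes whenever the system has a short connection.
\end{lemma}

\begin{proof}
The \emph{type} of a short connection consists of the ray of $v_0$, the cells and exit planes that it uses, and the normal $a$ of the other plane through $v_p$. There are finitely many types. For a given type and a fixed $v_0$ on its ray, formula \eqref{eq:step} makes $a\cdot v_p$ a rational function of the vectors. It suffices to show that this function is nonzero for every type that occurs, since we can then take for $\Phi$ the product of the numerators.

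Consider a connection, and let $P$ be its first cell. The inward normals of $P$ take both signs on $c_P$. So some combination of all of them with positive weights vanishes on $c_P$. This linear form is positive on $\overline P\setminus\{0\}$, and it can be written as $\det(\,\cdot\,,c_P,u)$. Replace $c_P$ by $c_P+\tau u$ with $\tau>0$ small. On the sphere, every segment of the path through $P$ turns to the same side, say the left. All passage maps preserve the left--right order, so the endpoint moves strictly to the left. Hence $a\cdot v_p\ne0$.
\end{proof}

Call a rational system \emph{covered} if it is coprime and, when it is in general position, has no short connection. Theorem~\ref{thm:box} applies to all covered systems, and Theorem~\ref{thm:main}(b) applies to those in general position.

\begin{theorem}\label{thm:dense}
Fix rational hyperplanes in $\R^d$, no two of them parallel, with $m$ cells.
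\begin{enumerate}
\item[(a)] There are a vector $e\in\Z^d$ and a nonzero polynomial $\Psi$ with the following property. If $z=(z_P)\in\Q^{dm}$ and $\Psi(z)\ne0$, then the system with vectors $z_P+e/r!$ is covered for all large $r$. In particular, the covered systems are dense.
\item[(b)] There is a $\kappa>0$, depending only on the hyperplanes, such that for every bounded open box $U\subset\R^{dm}$ and all large integers $T$, at least a fraction $\kappa$ of the points of $U\cap T^{-1}\Z^{dm}$ are covered systems.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $e\in\Z^d$ with all $a_i\cdot e\ne0$, and scale the equations so that $a_i\cdot e=1$. Extend $e$ to a basis of $\Q^d$ that consists of integer vectors on which all $a_i$ take integer values. In this basis, the $a_i$ are distinct integer vectors with first entry $1$. A dilation of space makes the $b_i$ integers. Let $\Phi$ be as in Lemma~\ref{lem:conn} if the planes are in general position, and let $\Phi=1$ otherwise.

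(a) We use the device from G\"odel's $\beta$-function lemma. Let $\Psi$ be the product of $\Phi$, of all the forms $a_i\cdot z_P$, and of all differences of two of these forms. Let $q$ be a common denominator of $z$ in the new basis, and put $W=r!/q$. The rescaled vectors $r!\,z_P+e$ have the fluxes $1+Wf$, where $f$ runs through the distinct nonzero integers $q\,a_i\cdot z_P$.

For large $r$, these fluxes are not units, and $W$ is a multiple of every difference $f-f'$. A prime that divides both $1+Wf$ and $1+Wf'$ divides $W(f-f')$. It therefore divides $W$, which is impossible. So the system is coprime. Finally, $\Phi$ remains nonzero at the vectors $z_P+e/r!$ for large $r$, by continuity.

(b) First let $U$ be a box in the new coordinates, and consider the integer points $c$ of $TU$. Fix $r\ge2$ larger than the absolute value of every entry of every $a_i-a_j$. Restrict to the residue class in which $c_P\equiv e\pmod{r!}$ for all $P$. In this class every flux is $1$ modulo $r!$. So it is nonzero, has size $O(T)$, and has no prime factor up to $r$.

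Write $c_P=e+r!\,z_P$. Then $z$ ranges over a box with at least $S$ integers on each side, where $S$ grows linearly with $T$. Modulo a prime $p>r$, any two of the forms $a_i\cdot z_P$ are linearly independent. Fixing all but two suitable coordinates of $z$ shows that $p$ divides two given fluxes for a fraction at most $(1/p+1/S)^2$ of the class. Sum over the pairs of fluxes and over the primes $r<p\le O(T)$. The fraction of the class in which two fluxes share a prime is then at most
\[
(nm)^2\left(\frac2r+O\Bigl(\frac{T}{S^2}\Bigr)\right).
\]
The points where $\Phi(c/T)=0$ or a flux equals $\pm1$ form a fraction $O(1/S)$. If $r>8(nm)^2$ and $T$ is large, at least half of the class is therefore covered.

The class has a fixed positive density in the original lattice $\Z^{dm}$. Any box in the original coordinates contains finitely many disjoint boxes in the new coordinates that fill half its volume. This gives a constant $\kappa$ independent of $U$.
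\end{proof}

The signs of the fluxes are locally constant. Hence, for fixed planes, these results also hold within the class considered in \cite{TF}, where the vectors of neighboring cells may not both point at their common facet.

\section{Conclusions}

In dimension three, undecidability of point-to-point reachability is exceptional. Among the systems considered here it is confined to a set of measure zero, and it can be removed from any rational system by an arbitrarily small rational change of the planes and vectors. The algorithm does not have to understand the long-term behavior of a typical trajectory, because it abandons the trajectory once the denominators grow.

Several questions remain open. We do not prove that the proportion of decidable rational systems tends to one, since small primes shared by entry and exit fluxes defeat Lemma~\ref{lem:den}. The same obstacle arises for a fixed partition with parallel facets, such as a grid. Theorem~\ref{thm:main} comes with no bound on the running time, and its proof does not extend to dimension four. Finally, the method needs a target point and says nothing about reaching a region.

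\end{document}
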